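# THE DISTINCT OBSERVATIONS IN AN EVOLVING SAMPLE FROM A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let an infinite sample from a Dirichlet process with nonatomic parameter $\alpha$, on a compact metric space, evolve in equilibrium under the lookdown dynamics of the Fleming–Viot process. Let $M_n(t)$ give mass $1/\log n$ to each distinct value among the first $n$ observations at time $t$. For fixed $t$, the theorems of Korwar and Hollander give $M_n(t)\to\alpha$ a.s. We treat all times at once. Put $H(\beta)=\int(f\log f-f+1)\,d\alpha$ if $d\beta=f\,d\alpha$, and $H(\beta)=\infty$ otherwise. We prove that (1) the range of $M_n$ over a compact time interval of positive length converges a.s. to $\{H\le1\}$; (2) a.s., for every $\beta$ in this set, the times at which $M_n(t)\to\beta$ form a nonempty set of Hausdorff dimension $1-H(\beta)$; and (3) for non-null $\beta$, the evolution can be stopped at an exact Dirichlet process with parameter $\beta$ if and only if $H(\beta)<1$.

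*Key words and phrases.* Dirichlet process, strong law, Fleming–Viot process, exceptional times, optional stopping.

**0. Summary.** Korwar and Hollander (1973) showed that a nonatomic Dirichlet parameter $\alpha$ can be recovered from one infinite sample: the number of distinct observations grows like $\alpha(\mathscr X)\log n$, and these observations are i.i.d. with law $\alpha/\alpha(\mathscr X)$. Their sample is the equilibrium state of a simple process of copying and mutation (Definition 1.1). We extend their strong law from one time to the whole path of this process.

Theorem 2.1 gives a limit theorem that is uniform in time, lists every limit set that the estimator of $\alpha$ can have, and finds the dimension of the times at which each occurs. The fixed-time strong law is a consequence. When $\alpha(\mathscr X)=1$, for example, the limits attained by the number of distinct observations divided by $\log n$ fill exactly the interval $[0,e]$. Theorem 3.1 determines which Dirichlet processes can be reached by optional stopping. It implies that no strongly consistent estimator has a smaller closed range of limits along the path.

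**1. Preliminaries.** We collect notation and the known results on which the proofs rest. Throughout, $\mathscr X$ is a compact metric space; every uncountable standard Borel space carries such a metric. *The measure $\alpha$ is finite, non-null and nonatomic*, and $\theta=\alpha(\mathscr X)$. Probability is denoted by $Q$, Hausdorff dimension by $\dim$, and the law of the Dirichlet process with parameter $\beta$ by $\mathscr D_\beta$.

For a signed measure $\rho$, write $\rho(g)=\int g\,d\rho$. Let $|\rho|$ be the total variation norm and $\|\rho\|\le|\rho|$ the bounded Lipschitz norm. Convergence of finite measures means weak convergence, which $\|\cdot\|$ metrizes.

DEFINITION 1.1 (Donnelly and Kurtz). Let $X_1(0),X_2(0),\dots$ be a sample from a Dirichlet process with parameter $\alpha$. The *evolving sample* is the right-continuous process driven by independent Poisson clocks as follows. For each $j$, at rate $\theta/2$, $X_j$ is replaced by a fresh draw from $\alpha/\theta$. For each $i<j$, at rate 1, $X_j$ takes the current value of $X_i$.

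THEOREM 1.1 (Donnelly and Kurtz (1996); Ethier and Griffiths (1993)). *There is a continuous, stationary, mixing Markov process $(P_t)_{t\ge0}$, the Fleming–Viot process, with marginal law $\mathscr D_\alpha$, such that for each $t$ the $X_i(t)$ are i.i.d. with law $P_t$ given $(P_s)_{s\le t}$.*

Let $D_t(n)$ be the number of distinct values among $X_1(t),\dots,X_n(t)$. Let $\Gamma_n(t)$ put unit mass on each of them, and set $M_n(t)=\Gamma_n(t)/\log n$.

THEOREM 1.2 (Korwar and Hollander (1973)). *For fixed $t$, $D_t(n)/\log n\to\theta$ a.s. The successive distinct values are i.i.d. with law $\alpha/\theta$, and so are the first $D_t(n)$ of them given $D_t(n)$. In particular $M_n(t)\to\alpha$ a.s.*

DEFINITION 1.2. For a finite measure $\beta$, put $H(\beta)=\int(f\log f-f+1)\,d\alpha$ if $d\beta=f\,d\alpha$, and $H(\beta)=\infty$ if there is no such density. Put $\mathscr H=\{\beta:H(\beta)\le1\}$.

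The standard variational formula for entropy is
$$H(\beta)=\sup_{g\in C(\mathscr X)}\{\beta(g)-\alpha(e^g-1)\}.\tag{1.1}$$
Thus $H$ is convex and $\mathscr H$ is compact. Also, $H$ vanishes only at $\alpha$.

We shall use a Poisson representation of $(P_t)$. Consider the diffusion with generator $x\,d^2/dx^2$, absorbed at 0. Started from $x$, it is a martingale with variance $2xr$ at time $r$, and it survives to time $r$ with probability $1-e^{-x/r}$. Its excursion measure $\mathbf n$ is carried by continuous paths $e$ that are positive exactly on an interval $(0,\zeta)$. It is Markov with the transitions of the diffusion and entrance law
$$\mathbf n(e(r)\in dx)=r^{-2}e^{-x/r}\,dx,\qquad x>0.\tag{1.2}$$
Hence $\mathbf n(\zeta\in dz)=z^{-2}dz$ and, by the maximal inequality, $\mathbf n(\sup e>x)\le1/x$.

Put $\lambda(ds,de)=ds\,\mathbf n(de)$ for $s>0$, and take a Poisson process of points $(s,e,v)$ with intensity $\lambda\otimes\alpha$. We call such a point a *family*. It has *type* $v$, *life* $I=(s,s+\zeta)$, and *size* $e(u-s)$ at time $u$, the size being zero outside $I$. The types are a.s. distinct. Set
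$$Z_u=\sum e(u-s)\,\delta_v .$$
By (1.2), the sizes and types of the atoms of $Z_u$ form a Poisson process with intensity
$$x^{-1}e^{-x/u}\,dx\,\alpha(dv).\tag{1.3}$$
So $Z_u$ is a gamma measure with shape $\alpha$, and $Z_u/|Z_u|$ has law $\mathscr D_\alpha$ (Ferguson (1973)).

THEOREM 1.3 (cf. Shiga (1990)). *The process $Z$ is continuous. For disjoint Borel sets $A$, the processes $Z_u(A)$ are independent continuous diffusions with generators $x\,d^2/dx^2+\alpha(A)\,d/dx$. Let $u_*=\inf\{u\ge1:Z_u=0\}\le\infty$. The equation $\int_1^{U(t)}2|Z_u|^{-1}du=t$ defines an increasing bijection $U:[0,\infty)\to[1,u_*)$. The process $Z_{U(t)}/|Z_{U(t)}|$ has the law of $(P_t)$ and is independent of $(|Z_u|)_{u\ge1}$.*

On a finite partition this is the skew product for squared Bessel processes (cf. Pal (2011)). In terms of the total mass $r$ and the proportions, the generator is $r\partial_r^2+\theta\partial_r+(2/r)\mathscr L$, where the Wright–Fisher generator $\mathscr L$ acts on the proportions alone.

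Enlarging the probability space, we assume that
$$P_t=Z_{U(t)}/|Z_{U(t)}|,\qquad t\ge0.\tag{1.4}$$
The map $U$ is bi-Lipschitz on compact intervals, so it preserves dimension.

THEOREM 1.4 (Stone (1969)). *If the steps of a random walk $S_m$ have mean zero and are not a.s. zero, then $\limsup S_m/\sqrt m=\infty$ a.s.*

**2. A strong law for all times and the dimensions of the exceptional sets.** Let $L(t)$ be the set of limit points of the sequence $M_n(t)$.

THEOREM 2.1. *With probability one, the following hold for every compact interval $S\subset[0,\infty)$ of positive length.*

(i) *The set $\{M_n(t):t\in S\}$ converges to $\mathscr H$ in Hausdorff distance.*

(ii) *Every $L(t)$ is a nonempty compact connected subset of $\mathscr H$. Conversely, for every such subset $K$, the set $\{t\in S:L(t)=K\}$ is nonempty, and*
$$\dim\{t\in S:L(t)=K\}=1-\sup_KH .$$

(iii) *For every $y\in[0,1]$, $\dim\{t\in S:\sup_{L(t)}H\ge y\}=1-y$.*

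Put $h(c)=c\log(c/\theta)-c+\theta$, and let $[c_-,c_+]=\{c\ge0:h(c)\le1\}$.

COROLLARY 2.2. *With probability one, for every $S$ as above,*
$$\min_{t\in S}\frac{D_t(n)}{\log n}\to c_-,\qquad\max_{t\in S}\frac{D_t(n)}{\log n}\to c_+,$$
*and for every $c\in[c_-,c_+]$ the set $\{t\in S:D_t(n)/\log n\to c\}$ is nonempty and has dimension $1-h(c)$.*

PROOF. Jensen's inequality gives $H(\beta)\ge h(|\beta|)$, with equality for multiples of $\alpha$. The two limits now follow from (i). Part (ii) with $K=\{c\alpha/\theta\}$ gives nonemptiness and the lower bound on the dimension, and (iii) gives the upper bound. □

By (iii), the times with $L(t)\ne\{\alpha\}$ form a countable union of sets of dimension less than one, so they have Lebesgue measure zero. Fubini's theorem and stationarity then return the two almost sure limits of Theorem 1.2. That theorem is not used in the proof below.

At a fixed time, Theorem 1.2 has been refined in several ways. Hansen (1990) proved a functional central limit theorem, Feng and Hoppe (1998) obtained large deviations with rate function $h$, and Berestycki, Berestycki and Limic (2014) treated other genealogies.

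For all times at once, the closest result we know is that of Schmuland (1991): there are times with only finitely many types if and only if $\theta<1$. Since $c_->0$ exactly when $\theta>1$, Corollary 2.2 replaces "infinitely many types" in that range by a sharp logarithmic lower bound. It also shows that the strong law has exceptional times for every $\theta$. By contrast, the ordinary strong law has none when the terms of an i.i.d. sequence are refreshed independently at unit rate (Benjamini, Häggström, Peres and Steif (2003)).

Our proof reduces the problem to a covering of the time axis by marked random intervals. For unmarked random arcs on the circle, the spectrum $1-h$ is due to Fan (2002) and Barral and Fan (2005). Prescribed connected limit sets were treated for branching random walks in $\mathbb R^d$ by Attia and Barral (2014). The covering statements needed here are measure-valued, and we prove them directly.

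Four lemmas are required. Let $\mathscr J_k$ be the collection of closed dyadic intervals of length $2^{-k}$ in $[1,\infty)$; we call $k$ their *rank*. Define
$$\Lambda(J)=\sum_{I\supset J}\delta_v,\qquad N_y(\rho)=\sum_{v:\,\rho\{v\}>y}\delta_v,$$
where the first sum is over families. For $J=[u,u+2^{-k}]\subset[1,T]$, with $T$ fixed,
$$\lambda\{I\supset J\}=\int_0^u\frac{ds}{u+2^{-k}-s}=k\log2+O(1).\tag{2.1}$$

A Poisson variable $N$ satisfies $Q\{N>\delta k\}\le\exp(e^zEN-z\delta k)$ for all $z>0$. Taking $z$ large and applying the Borel–Cantelli lemma gives the following fact.

(P) *If for each $k$ we have at most $C^k$ Poisson variables, with means uniformly $o(k)$, then their maximum is a.s. $o(k)$.*

For $a\ge1$ and $J\in\mathscr J_k$, let $B_a(J)$ be the set of $(s,e)$ whose size is at most $a2^{-k}$ somewhere on $J$, and either exceeds $2^{-k}/a$ somewhere on $J$ or is positive throughout $J$.

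LEMMA 2.3. *We have $\lambda(B_a(J))\le C_a$, a constant depending only on $a$. Almost surely, for all $a$ and $T$,*
$$|N_y(Z_u)-\Lambda(J)|=o(k)\tag{2.2}$$
*uniformly over $J\in\mathscr J_k$ in $[1,T]$, $u\in J$, and $2^{-k}/a\le y\le a2^{-k}$.*

PROOF. Write $\varepsilon=2^{-k}$. Families born in $J$ contribute at most $\varepsilon\,\mathbf n(\sup e>\varepsilon/a)\le a$.

Any other member of $B_a(J)$ has a size $x>0$ at the left endpoint of $J$, and the $\lambda$-intensity of $x$ is at most $dx/x$. Given $x$, the probability of exceeding $\varepsilon/a$ or surviving for time $\varepsilon$ is at most $(a+1)x/\varepsilon$. If $x\ge2a\varepsilon$, the probability of falling to $a\varepsilon$ within time $\varepsilon$ is at most $2x\varepsilon/(x/2)^2=8\varepsilon/x$, by Doob's inequality. Therefore
$$\lambda(B_a(J))\le a+2a(a+1)+4/a .$$

A family outside $B_a(J)$ is counted by both measures in (2.2) or by neither. Hence (2.2) follows from (P), applied for integers $a$ and $T$. □

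LEMMA 2.4. *Put $k=\lfloor\log_2n\rfloor$. Almost surely, for all $T$,*
$$|\Gamma_n(t)-\Lambda(J)|=o(\log n)$$
*uniformly over $t\le T$ and $J\in\mathscr J_k$ containing $U(t)$.*

PROOF. We first show that for fixed $t$ and all $\delta,A>0$,
$$Q\{|\Gamma_n(t)-N_{1/n}(P_t)|>2\delta\log n\}=O(n^{-A}).\tag{2.3}$$
This probability does not depend on $t$, so take $t=0$.

Let $\varphi(x)=\min(x,1/x)$ and $F=\sum_v\varphi(nP_0\{v\})$. Choose the integer $j$ with $2^j\le n/|Z_1|<2^{j+1}$. Then $F\le2\sum_v\varphi(2^jZ_1\{v\})$. Since $|Z_1|$ has a gamma law, $|j|\le n$ outside an event of exponentially small probability. For every fixed $c>0$ and $z>0$, (1.3) gives
$$E\exp\Big\{z\sum_v\varphi(cZ_1\{v\})\Big\}\le\exp\Big\{\theta\int_0^\infty(e^{z\varphi(x)}-1)\frac{dx}{x}\Big\}<\infty,$$
and the bound does not depend on $c$. A union bound over $|j|\le n$ shows that $Q\{F>\delta'\log n\}=O(n^{-A})$ for all $\delta',A>0$.

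The norm in (2.3) is at most $\Delta_1+\Delta_2$. Here $\Delta_1$ counts the observations that fall on atoms of mass at most $1/n$, and $\Delta_2$ counts the unobserved atoms of larger mass. Given $P_0$, the variable $\Delta_1$ is binomial with mean at most $F$. Specified atoms of masses $p_1,\dots,p_m>1/n$ are all unobserved with probability at most $\prod e^{-np_i}\le\prod\varphi(np_i)$. It follows that $E[(1+z)^{\Delta_i}\mid P_0]\le e^{zF}$ for $i=1,2$. Thus
$$Q\{\Delta_i>\delta\log n\}\le Q\{zF>\log n\}+n^{1-\delta\log(1+z)},$$
and a large $z$ proves (2.3).

By (2.3), a.s. $|\Gamma_n(t')-N_{1/n}(P_{t'})|=o(\log n)$ uniformly over the multiples $t'$ of $n^{-6}$ in $[0,T]$. The clocks that affect the first $n$ observations have total rate $O(n^2)$. So the probability that some cell of this grid contains two rings is $O(n^{-2})$. Hence a.s., for large $n$, we have $|\Gamma_n(t)-\Gamma_n(t')|\le2$ for every $t\le T$, where $t'$ is the last grid point not exceeding $t$.

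By (1.4), $N_{1/n}(P_{t'})=N_y(Z_{U(t')})$ with $y=|Z_{U(t')}|/n$. The mass $|Z_u|$ is bounded away from 0 and $\infty$ on $[1,U(T)]$, so (2.2) applies with some random $a$. For large $n$, the point $U(t')$ lies in $J$ or in an adjacent interval $J'\in\mathscr J_k$. In the latter case, (2.2) at the common endpoint gives $|\Lambda(J)-\Lambda(J')|=o(k)$. These estimates together prove the lemma. □

Now fix $\beta$ with $H(\beta)<1$, and write $f=d\beta/d\alpha$ and $b=|\beta|$. For $u\in[1,2]$, let $R(u)$ be the set of $(s,e)$ with $u\in I$ and $\zeta\le1$. Let $\omega$ denote the configuration of families. Let $Q_u$ be its law when the intensity on $R(u)\times\mathscr X$ is changed to $\lambda\otimes\beta$.

The measure in the next lemma is a Poisson cascade of the kind studied by Barral and Mandelbrot (2002). The proof follows the size-biasing method of Lyons, Pemantle and Peres (1995).

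LEMMA 2.5. *There is a random finite measure $\mu$ on $[1,2]$ such that*
$$Q(d\omega)\,\mu(du)=du\,Q_u(d\omega).\tag{2.4}$$
*Almost surely, $\mu$ has no atoms, and every Borel set of positive $\mu$-measure has dimension at least $1-H(\beta)$.*

PROOF. Let $R_k(u)=R(u)\cap\{\zeta>2^{-k}\}$, which has $\lambda$-measure $k\log2$. With products taken over families, put
$$W_k(u)=2^{k(\theta-b)}\prod_{R_k(u)}f(v),\qquad\mu_k(du)=W_k(u)\,du .$$
Let $\mathscr G_k$ be generated by the families with $\zeta>2^{-k}$. Then $W_k(u)$ is the density of $Q_u$ with respect to $Q$ on $\mathscr G_k$. So $\mu_k$ is a measure-valued martingale, and it converges a.s. to a measure $\mu$.

Let $\hat Q$ be the probability measure on the right of (2.4). Fix $0\le\gamma<1-H(\beta)$. We claim that the variables
$$\Phi_k=\int|u-w|^{-\gamma}\mu_k(dw)$$
are tight under $\hat Q$. By dominated convergence it suffices to prove this under each $Q_u$.

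For $0<r\le1$, let $R^\pm(r)=R(u)\cap\{u\pm r\in I\}$. For each sign these sets are nested, and their $\lambda$-measure is
$$\ell(r)=\int_r^1(z-r)z^{-2}dz=\log(1/r)-1+r.$$
Put $V^\pm(r)=e^{(\theta-b)\ell(r)}\prod_{R^\pm(r)}f(v)$. Under $Q_u$, and as a function of $\ell(r)$, $\log V^\pm(r)$ is an integrable compound Poisson process with drift. Its mean per unit time is $\theta-b+\int\log f\,d\beta=H(\beta)$. Choose $H'$ with $H(\beta)<H'<1-\gamma$. The strong law gives a finite random $C$ with $V^\pm(r)\le Cr^{-H'}$ for all $r$.

Let $\mathscr S$ be generated by the families in $R(u)$. For $w=u\pm r\in[1,2]$,
$$E_{Q_u}[W_k(w)\mid\mathscr S]=e^{(\theta-b)\lambda(R_k(w)\cap R(u))}\prod_{R_k(w)\cap R(u)}f(v).\tag{2.5}$$
If $r\ge2^{-k}$, this equals $V^\pm(r)$. If $r<2^{-k}$, the set $R_k(w)\cap R(u)$ lies between $R^\pm(2^{-k})$ and $R_k(u)$, whose difference has $\lambda$-measure at most 1. Then (2.5) is at most $V^\pm(2^{-k})\xi_k^\pm$, where
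$$\xi_k^\pm=e^\theta\prod_{R_k(u)\setminus R^\pm(2^{-k})}\max(f(v),1).$$
The variables $\xi_k^\pm$ are tight. In both cases (2.5) is at most $C(\xi_k^++\xi_k^-)r^{-H'}$. Since $\gamma+H'<1$, the conditional means of $\Phi_k$ given $\mathscr S$ are tight. The claim follows from the conditional Markov inequality.

Take $\gamma=0$. Since $E[|\mu_k|;|\mu_k|>A]=\hat Q\{|\mu_k|>A\}$, the masses $|\mu_k|$ are uniformly integrable. For continuous $g$ and bounded $\mathscr G_j$-measurable $F$, we therefore have
$$E[F\mu(g)]=\lim_kE[F\mu_k(g)]=E_{\hat Q}[Fg(u)].$$
This proves (2.4). In particular, $\mu_k\to\mu$ also holds $\hat Q$-a.s.

Lower semicontinuity and tightness now give $\int|u-w|^{-\gamma}\mu(dw)\le\liminf\Phi_k<\infty$, $\hat Q$-a.s. So a.s. this potential is finite for $\mu$-almost all $u$. For $\gamma>0$ this excludes atoms. It also shows that every Borel set of positive measure has a subset of positive measure and finite $\gamma$-energy. Apply Frostman's criterion and let $\gamma\uparrow1-H(\beta)$ along a sequence. □

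The next lemma holds inside every small dyadic interval. This is what allows one null set to serve for all $K$ in Theorem 2.1.

LEMMA 2.6. *Fix $\beta$ with $H(\beta)<1$, and fix $0<\eta<1$ and $T$. Put $d=\lceil\eta k\rceil$. Almost surely, for all large $k$, every $J\in\mathscr J_k$ in $[1,T]$ contains at least $2^{d(1-H(\beta)-\eta)}$ intervals $J'\in\mathscr J_{k+d}$ (in particular, at least one) such that*
$$\Big\|\frac{\Lambda(J')-\Lambda(J)}{d\log2}-\beta\Big\|\le\eta.\tag{2.6}$$

PROOF. For dyadic intervals $J'\subset J''$, let $\Lambda(J';J'')$ be the part of $\Lambda(J')$ due to families whose life is no longer than $J''$. Call $J''$ *$m$-good* if at least $2^{m(1-H(\beta)-\eta/2)}$ of its $2^m$ equal dyadic subintervals $J'$ satisfy
$$\|\Lambda(J';J'')/(m\log2)-\beta\|\le\eta/2.\tag{2.7}$$
The intensity $ds\,z^{-2}dz$ of the lives is invariant under translation and scaling. So the probability $q_m$ of being $m$-good does not depend on $J''$.

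We show that $\liminf q_m>0$. Take $J''=[1,2]$. For nondyadic $u$, let $J_m(u)$ be the interval of rank $m$ containing $u$. Let $G$ be the set of nondyadic $u\in[1,2]$ for which $\Lambda(J_m(u);J'')/(m\log2)\to\beta$. Under $Q_u$, the measures $\Lambda(J_m(u);J'')$ are Poisson with intensities $\ell(2^{-m})\beta$ and have independent increments in $m$. Hence $Q_u\{u\in G\}=1$.

By Lemma 2.5, $\dim G\ge1-H(\beta)$ on the event $\{\mu\ne0\}$, which has positive probability. Let $n_m$ be the number of intervals satisfying (2.7). Each point of $G$ lies in such an interval for all large $m$, so $\liminf m^{-1}\log_2n_m\ge\dim G$ on this event. Fatou's lemma gives $\liminf q_m\ge Q\{\mu\ne0\}>0$.

Now put $p=\lceil\sqrt k\rceil$ and $m=d-p$, so that $m/d\to1$. Divide $J$ into $2^p$ intervals $J''$ of rank $k+p$. Taking every third one, we obtain intervals whose goodness depends on disjoint sets of families. So the probability that none is $m$-good is at most $(1-q_m)^{\lfloor2^p/3\rfloor}$. This is summable in $k$ even after multiplication by $T2^k$. Hence a.s., for large $k$, every $J$ contains an $m$-good $J''$.

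For $J'\subset J''\subset J$, the measure $\Lambda(J')-\Lambda(J)-\Lambda(J';J'')$ counts the families whose life covers $J'$, does not cover $J$, and is longer than $2^{-k-p}$. Their number is Poisson with mean at most
$$\theta\int_{2^{-k-p}}^\infty\min(z,2^{-k})z^{-2}dz=\theta(p\log2+1)=o(k).$$
By (P), these numbers are uniformly $o(k)=o(d)$. So for large $k$, (2.7) implies (2.6), and a good $J''$ supplies the required number of intervals. □

PROOF OF THEOREM 2.1. Write $\bar\Lambda(J)=\Lambda(J)/(k\log2)$ for $J\in\mathscr J_k$. By Lemma 2.4 we may study $\bar\Lambda$ along the dyadic intervals containing $U(t)$, in place of $M_n(t)$.

*Upper bounds.* Let $g$ run over a countable dense subset of $C(\mathscr X)$ that contains the constant 1. Let $y>0$ be rational and let $T$ be an integer. By (2.1) and the exponential Markov inequality, each $J\in\mathscr J_k$ in $[1,T]$ satisfies
$$\bar\Lambda(J)(g)-\alpha(e^g-1)>y\tag{2.8}$$
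with probability $O(2^{-ky})$. The expected number of such intervals is thus $O(2^{k(1-y)})$.

If $y>1$, then a.s. there are none for large $k$. Taking $g=1$ shows that the masses of $M_n(t)$ are bounded uniformly over $t\in S$. By (1.1), every limit point of every sequence $M_n(t_n)$ with $t_n\in S$ lies in $\mathscr H$. Therefore
$$\sup_{t\in S}\operatorname{dist}(M_n(t),\mathscr H)\to0.\tag{2.9}$$
Each sequence $M_n(t)$ is relatively compact, and $|M_{n+1}(t)-M_n(t)|\to0$. So $L(t)$ is a nonempty compact connected subset of $\mathscr H$.

If $y\le1$ and $\gamma>1-y$, the sum of the $\gamma$th powers of the lengths of all intervals satisfying (2.8) has finite mean. So the points lying in infinitely many of them a.s. form a set of dimension at most $1-y$. If $\sup_{L(t)}H>y$, then by (1.1) the point $U(t)$ lies in this set for some $g$ and $T$. Hence $\dim\{t:\sup_{L(t)}H>y\}\le1-y$ for all rational $y\in(0,1]$. This gives the upper bounds in (ii) and (iii).

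*Lower bounds.* Let $\mathscr C\subset\{H<1\}$ be a countable set containing a dense subset of $\{H\le q\}$ for each rational $q\in[0,1)$. Every $\beta\in\mathscr H$ is a limit of members $\beta'$ of $\mathscr C$ with $\limsup H(\beta')\le H(\beta)$. When $H(\beta)=1$, this follows by first moving $\beta$ slightly toward $\alpha$ and using convexity.

Put $\eta_j=1/(j+1)$. We work on the event of probability one on which Lemma 2.4 holds and Lemma 2.6 holds for all $\beta\in\mathscr C$, all $\eta_j$ and all integers $T$. The rest of the argument is deterministic.

Let $K\subset\mathscr H$ be nonempty, compact and connected, and put $y=\sup_KH$. For each $\delta>0$ there is a finite $\delta$-dense sequence in $K$, with steps of length at most $\delta$, that starts and ends at a fixed point of $K$. Concatenate such sequences as $\delta\downarrow0$, and approximate their terms from $\mathscr C$. This yields $\beta_j\in\mathscr C$ with limit set $K$ such that
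$$\|\beta_{j+1}-\beta_j\|\to0,\qquad\limsup H(\beta_j)\le y.$$

Start with a dyadic interval in $U(S)$ whose rank is large enough for Lemma 2.6 with $(\beta_1,\eta_1)$. Proceed in stages. A step of stage $j$ replaces each current interval by its subintervals satisfying (2.6) with $(\beta_j,\eta_j)$. Make at least one step. End the stage when the rank is at least $j$ times its value at the start of the stage, and is large enough for Lemma 2.6 with $(\beta_{j+1},\eta_{j+1})$. The successive ranks $k_i$ satisfy $k_{i+1}/k_i\to1$.

Consider any nested chain $J_0\supset J_1\supset\cdots$ of retained intervals. In stage $j$, $\bar\Lambda(J_{i+1})$ is a convex combination of $\bar\Lambda(J_i)$, with weight $k_i/k_{i+1}$, and a measure within $\eta_j$ of $\beta_j$. So the $\bar\Lambda(J_i)$ are bounded, and at the end of stage $j$ they are within $O(1/j)$ of $\beta_j$. Throughout stage $j+1$ they are then within $O(1/j)+\|\beta_{j+1}-\beta_j\|$ of $\beta_{j+1}$. Their limit set is therefore $K$.

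Intermediate ranks add no limit points, because $\Lambda$ increases along the chain and $|\Lambda(J_{i+1})-\Lambda(J_i)|=o(k_i)$. Hence the point $\bigcap J_i$ equals $U(t)$ for some $t\in S$ with $L(t)=K$. In particular such times exist.

Put a probability measure on the chains by dividing the mass of each retained interval equally among its successors. By Lemma 2.6, the chains through a given interval of rank $k_i$ have mass at most $2^{-k_i(1-y-o(1))}$. A set of diameter between $2^{-k_{i+1}}$ and $2^{-k_i}$ meets at most three intervals of rank $k_i$. Since $k_{i+1}/k_i\to1$, the mass distribution principle shows that the points $\bigcap J_i$ form a set of dimension at least $1-y$. This proves (ii).

For the lower bound in (iii), take $K=\{c\alpha/\theta\}$ with $h(c)=y$. Finally, by (ii), each member of a finite $\delta$-net of $\mathscr H$ is the limit of $M_n(t)$ for some $t\in S$. Together with (2.9), this proves (i). □

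**3. Optional stopping and the optimality of the estimator.** Theorem 2.1 leaves open whether some other estimator could recover $\alpha$ at the exceptional times. We show that none can, because at suitable times the entire sample has the law belonging to another parameter.

By a *randomized stopping time* we mean a stopping time for the completed right-continuous filtration generated by $(P_t)$ and by auxiliary variables that are known at time 0 and independent of the evolving sample.

THEOREM 3.1. *Let $\beta$ be a non-null finite measure on $\mathscr X$.*

(i) *If $H(\beta)<1$, there is an a.s. finite randomized stopping time $\tau$ such that $P_\tau$ has law $\mathscr D_\beta$ and, given $P_\tau$, the $X_i(\tau)$ are i.i.d. with law $P_\tau$.*

(ii) *If $H(\beta)\ge1$, there is a Borel set $B$ with $\mathscr D_\beta(B)=1$ such that a.s. $P_t\notin B$ for all $t$. Thus $P_\tau$ cannot have law $\mathscr D_\beta$ at any random time $\tau$.*

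In case (i), all of Theorem 1.2 holds at time $\tau$ with $\beta$ in place of $\alpha$. In particular, given $D_\tau(n)$, the distinct observations are exactly i.i.d. with law $\beta/|\beta|$. When $H(\beta)=1$, the limit $\beta$ is still attained by $M_n(t)$, but the law $\mathscr D_\beta$ cannot be reached.

Hammond, Pete and Schramm (2015) used a measure on exceptional times to reach a singular law in dynamical percolation. Part (i) uses that idea, followed by the filling scheme of Rost (1971).

PROOF OF (i). *A first stopping time.* With $\mu$ as in Lemma 2.5, put
$$\mu'(du)=\prod_{u\in I,\ \zeta>1}f(v)\,\mu(du),\qquad1\le u\le2.$$
The product is a step function with finitely many steps, and $\mu$ has no atoms. So $\mu'$ is the weak limit of the measures with densities
$$2^{k(\theta-b)}\prod_{u\in I,\ \zeta>2^{-k}}f(v).$$
The density at $u$ can be read from the path of $Z$ within distance $2^{1-k}$ of $u$. As $\mu'$ has no atoms, $\mu'[1,u]$ is determined by $(Z_w)_{1\le w\le u+\delta}$ for every $\delta>0$.

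Let $\xi$ be an independent standard exponential variable, and let $u_0=\inf\{u\le2:\mu'[1,u]>\xi\}$, with $\inf\emptyset=\infty$. Put $\sigma=U^{-1}(u_0)$ if $u_0<u_*$, and $\sigma=\infty$ otherwise. By (1.4) we can write $\sigma=\psi(P,V)$, where $V=((|Z_u|)_{u\ge1},\xi)$. By Theorem 1.3, $V$ is independent of $P$. By the preceding paragraph, $\sigma$ is a stopping time for $P$ when $V$ is known at time 0. We claim that
$$\mathscr D_\beta(B)>0\quad\text{implies}\quad Q\{\sigma<\infty,\ P_\sigma\in B\}>0.\tag{3.1}$$

Given the families, $u_0$ has the law $e^{-\mu'[1,u]}\mu'(du)$ on $[1,2]$, which is equivalent to $\mu'$. By (2.4),
$$Q(d\omega)\,\mu'(du)=c(u)\,du\,Q'_u(d\omega).$$
Here $c(u)>0$, and under $Q'_u$ all families alive at $u$ have intensity $\lambda\otimes\beta$. Under $Q'_u$, the measure $Z_u/|Z_u|$ has law $\mathscr D_\beta$. By (1.2), given $Z_u$, the age of an atom of size $x$ has density proportional to $r^{-2}e^{-x/r}$ on $(0,u)$. So with positive conditional probability the largest atom was born before time 1, and then $u<u_*$. This proves (3.1).

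*Repeated trials.* Let $V_1,V_2,\dots$ be fresh independent copies of $V$, and put $\psi_j=\psi(P_{j^2+\cdot},V_j)$. Set $\sigma_j=j^2+\psi_j$ if $\psi_j\le j$, and $\sigma_j=\infty$ otherwise. The finite $\sigma_j$ increase with $j$. We claim that
$$\mathscr D_\beta(B)>0\quad\text{implies}\quad Q\{\sigma_j<\infty\text{ and }P_{\sigma_j}\in B\text{ for some }j\}=1.\tag{3.2}$$
By (3.1), choose $m$ with $q=Q\{\sigma\le m,\ P_\sigma\in B\}>0$. Let $F_j=\{\psi_j\le m,\ P_{j^2+\psi_j}\in B\}$, and let $A$ be the complement of the event in (3.2). Mixing gives $Q(A\cap F_j)\to qQ(A)$. But $A\cap F_j$ is empty for $j\ge m$, so $Q(A)=0$.

*Filling.* Put $\pi_1=\mathscr D_\beta$, and examine the trials in order. Let $\rho_j$ be the subprobability law of $P_{\sigma_j}$ on the event that $\sigma_j<\infty$ and no earlier trial was accepted. On that event, accept trial $j$ with probability
$$\frac{d(\rho_j\wedge\pi_j)}{d\rho_j}(P_{\sigma_j}),$$
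using a new auxiliary variable. Put $\pi_{j+1}=\pi_j-\rho_j\wedge\pi_j$.

Let $\tau$ be the accepted time, or $\infty$ if there is none. It is a randomized stopping time. The law of $P_\tau$ on $\{\tau<\infty\}$ is $\mathscr D_\beta-\pi_\infty$, where $\pi_\infty$ is the decreasing limit of the $\pi_j$.

The value rejected at trial $j$ has subprobability law $\rho_j-\rho_j\wedge\pi_j$. This is singular to $\pi_{j+1}$, and hence to $\pi_\infty$. So some Borel set $B$ carries $\pi_\infty$ and a.s. contains no rejected value. If $\pi_\infty\ne0$, then $\mathscr D_\beta(B)>0$, while with probability $|\pi_\infty|>0$ no trial is accepted. This contradicts (3.2). Hence $\tau<\infty$ a.s., and $P_\tau$ has law $\mathscr D_\beta$.

Finally, let $\tau_m=2^{-m}(\lfloor2^m\tau\rfloor+1)$. For bounded continuous $F,g_1,\dots,g_n$, Theorem 1.1 gives
$$E\Big[F(P_{\tau_m})\prod_ig_i(X_i(\tau_m))\Big]=E\Big[F(P_{\tau_m})\prod_iP_{\tau_m}(g_i)\Big].$$
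Letting $m\to\infty$ and using right-continuity proves the assertion about the sample. □

PROOF OF (ii). If $\beta$ has an atom at $v$, take $B=\{P:P\{v\}>0\}$; a.s. no family has type $v$. So let $\beta$ be nonatomic.

If $H(\beta)>1$, take
$$B=\{P:N_y(P)/\log(1/y)\to\beta\text{ as }y\downarrow0\}.$$
The strong law for the Poisson process (1.3), with $\beta$ in place of $\alpha$, gives $\mathscr D_\beta(B)=1$. By Lemmas 2.3 and 2.4, $P_t\in B$ implies $M_n(t)\to\beta$. Theorem 2.1 excludes this.

It remains to treat $H(\beta)=1$. Again write $f=d\beta/d\alpha$ and $b=|\beta|$. Suppose first that $f=1$ holds $\beta$-a.e. Then $A=\{f=0\}$ has $\alpha(A)=H(\beta)=1$ and $\beta(A)=0$. By Theorem 1.3, $2Z_u(A)$ is a squared Bessel process of dimension two, which never vanishes for $u>0$. So we may take $B=\{P:P(A)=0\}$.

Otherwise, define for a finite measure $\rho$
$$G_y(\rho)=y^{1+b-\theta}\prod_{v:\,\rho\{v\}>y}f(v),$$
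and consider the property
$$\limsup_{y\downarrow0}\frac{\log G_y(\rho)}{\sqrt{\log(1/y)}}=\infty.\tag{3.3}$$
It is unchanged when $\rho$ is multiplied by a positive constant. Let $B$ be the set of probability measures with this property.

Let $\rho$ be a gamma measure with shape $\beta$ and unit scale. Use $\int_y^\infty x^{-1}e^{-x}dx=\log(1/y)+O(1)$ as the time parameter, for $y\le1$. Up to a bounded term, $\log G_y(\rho)$ is then a nondegenerate compound Poisson process with drift. Its mean per unit time is
$$\int\log f\,d\beta-(1+b-\theta)=H(\beta)-1=0.$$
Theorem 1.4 gives (3.3), so $\mathscr D_\beta(B)=1$.

On the other hand, let $J\in\mathscr J_k$ lie in $[1,T]$. For $u\in J$ and $2^{-k-1}\le y\le2^{-k}$,
$$G_y(Z_u)\le C\,2^{-k(1+b-\theta)}\prod_{\{I\supset J\}\setminus B_2(J)}f(v)\ \prod_{B_2(J)}\max(f(v),1).$$
The two products are independent. By (2.1) and Lemma 2.3, their means are $O(2^{k(b-\theta)})$ and $O(1)$. So the right side has mean $O(2^{-k})$, and its sum over $J$ has bounded mean. By Markov's inequality and the Borel–Cantelli lemma, this sum is a.s. at most $k^2$ for all large $k$. Hence (3.3) fails for every $Z_u$ with $u\ge1$. By (1.4), $P_t\notin B$ for all $t$. □

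COROLLARY 3.2. *Let $\hat\alpha_n$ be measure-valued estimators that converge a.s. to the parameter under sampling from every Dirichlet process with nonatomic parameter. Almost surely, the closure of the set of limits*
$$\lim_n\hat\alpha_n(X_1(t),\dots,X_n(t)),$$
*over those $t\ge0$ at which the limit exists, contains $\mathscr H$.*

PROOF. The non-null measures with $H<1$ are nonatomic and are dense in $\mathscr H$. Apply Theorem 3.1(i) to a countable dense set of them. □

By Theorem 2.1, the corresponding set for the Korwar–Hollander estimator $M_n$ is exactly $\mathscr H$, the smallest possible.
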